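# Single-Pass Learning in Linear Threshold Neurons with Binary Input Vectors Attains Exactly Half of Full Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear threshold neuron with $N$ binary inputs represents $2^{(1+o(1))N^2}$ functions, so its cardinal capacity is about $N^2$ bits. Multi-pass learning reaches all of this capacity with polynomial memory. We determine how much of it can be reached in a single pass without forgetting, and the answer is asymptotically one half. For every $\eta>0$, a deterministic polynomial-time rule that keeps $O_\eta(N)$ examples learns a family of $2^{(1/2-\eta)N^2}$ threshold functions in any order of presentation. Conversely, no rule learns more than $2^{(1/2+o(1))N^2}$ threshold functions, even with $\exp(N/\mathrm{polylog}\,N)$ bits of memory, randomness, unlimited computation, and an arbitrary network as its predictor. Full capacity becomes feasible at $2^{N/2}$ bits, up to polynomial factors.

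## 1. Introduction

Associative rules such as that of Hopfield (1982) read each example once and are cheap to run, but they fit only a restricted range of data. Iterative rules such as the perceptron (Rosenblatt, 1958) fit every linearly separable training set, but they revisit the data.

Liu et al. (2024) asked for the optimal trade-off between these extremes. They proved that for $N\ge 8$, no "span rule" is both single-pass and full-capacity. A span rule chooses the new weights in the span of the old weights and the current input. They explored high but less than full capacity numerically at $N=8$, and left multi-layer networks open. Their theorem does not say whether single-pass learning loses a negligible part of the capacity or nearly all of it. Nor does it say whether a different kind of rule could avoid the loss.

This paper answers both questions for rules of any form. The single-pass capacity is $(1/2+o(1))N^2$ bits for every memory budget from slightly above $N^2$ to nearly exponential. The rule that attains it uses one neuron and a small buffer. For the converse we identify a pattern of labels that certifies infeasibility, and prove that every substantially larger family of threshold functions contains that pattern.

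## 2. Learning Model

Following Liu et al. (2024), inputs lie in the half cube
$$H^N=\{x\in\{-1,+1\}^N: x[1]=-1\}.$$
A threshold function is a map $f(x)=\mathrm{sign}(w^\top x)$ with $w^\top x\neq0$ on $H^N$. A *stream for $f$* is a sequence of examples $(x,f(x))$ with distinct inputs, of any length and in any order. We write $\log$ for the base-2 logarithm and $|\cdot|$ for the Euclidean norm. Throughout, $N$ is sufficiently large.

**Definition 2.1.** An ***$S$-bit rule*** consists of an initial state in $\{0,1\}^S$, an update map taking a state and an example to a new state, and a readout assigning a predictor on $H^N$ to each state. All three are arbitrary and may depend on a random seed, which is not charged to memory. It is a ***single-neuron rule*** if every predictor has the form $\mathrm{sign}(w^\top x)$.

The state includes all weights, buffers and counters carried between examples. The definition therefore covers finite-precision networks of any architecture, under any training procedure.

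**Definition 2.2.** A rule ***learns*** a family $\mathcal C$ of threshold functions if, for every $f\in\mathcal C$ and every stream for $f$, the predictor obtained after one pass fits the entire stream with probability at least $2/3$. The ***single-pass capacity*** $\mathrm{cap}(N,S)$ is the maximum of $\log|\mathcal C|$ over families learned by an $S$-bit rule.

A prefix of a stream is a stream. For deterministic single-neuron rules and the family of all threshold functions, this is therefore the single-pass, full-capacity requirement of Liu et al.

## 3. Related Work

### 3.1. Learning Model Capacity

Cardinal capacity is the logarithm of the number of representable functions (Baldi & Vershynin, 2019). Threshold functions induce at most $(m+1)^N$ labelings of any $m$ points (Cover, 1965), so their capacity is at most $N^2$. Zuev (1989) proved this asymptotically tight. The earlier constructive lower bound of Muroga (1965) was about $N^2/2$. It has the same constant as our result, but concerns representation only. We know of no previous bound on $\mathrm{cap}(N,\mathrm{poly}(N))$ of the form $cN^2$ from below or $(1-c)N^2$ from above.

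### 3.2. Single- and Multi-Pass Learning

Threshold functions can be learned online with polynomial memory and polynomially many mistakes (Maass & Turán, 1994). Polynomially many passes therefore give full capacity.

For one pass, memory lower bounds are known for finding a separator (Dagan et al., 2019), testing separability (Çekirge et al., 2025), and continual learning (Knoblauch et al., 2020; Chen et al., 2022). A capacity bound requires more than a hard instance for a given class. It requires a hard instance inside *every* large family, however that family was designed. Our certificate and its information-theoretic analysis adapt the basic hard instance of Chen et al. (2022). The new step is to show that it is unavoidable above half capacity.

### 3.3. Geometric Methods

Several ideas in our proof have precedents. Decomposing a measure into concentrated pieces is in the spirit of Eldan (2020). Grothendieck's inequality has been used to find biased and nearly monochromatic rectangles (Linial & Shraibman, 2009; Lovett, 2016). Determinant potentials appear in outlier removal (Blum et al., 1998). Our last step uses the random cuttings of Clarkson (1988) and Meiser (1993).

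## 4. Theoretical Results

We first state that half capacity is feasible, and then that more is infeasible.

**Theorem 4.1.** *For every integer $2\le\ell\le\log N$, there is a deterministic single-neuron rule with at most $2^{\ell+1}N^2$ bits and polynomial time per example that learns a family $\mathcal C$ with*
$$\log|\mathcal C|\ \ge\ \Big(1-\frac3{\ell+1}\Big)\frac{N^2}{2}-3\ell N .$$

**Theorem 4.2.** *For every $S\ge N$,*
$$\mathrm{cap}(N,S)\ \le\ \frac{N^2}{2}+O\!\Big(N^2\ln N\cdot\Big(\frac{\ln S}{N}\Big)^{1/600}\Big).$$

Letting $\ell$ grow slowly gives the main conclusion.

**Corollary 4.3.** *If $S/N^2\to\infty$ and $\ln S\le N/(\ln N)^{601}$, then*
$$\mathrm{cap}(N,S)=\big(\tfrac12+o(1)\big)N^2 .$$

We also locate the far end of the trade-off.

**Theorem 4.4.** *The least $S$ for which an $S$-bit rule learns all threshold functions is $\Omega(2^{N/2})$ and $O(N^22^{N/2})$.*

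Section 5 proves Theorem 4.1. Section 6 introduces the certificate and proves Theorem 4.4. Section 7 proves Theorem 4.2.

## 5. A Half-Capacity Learning Rule

Let $k=\lfloor (N-1)/(\ell+1)\rfloor$. Read the non-constant coordinates of $x$ as blocks $v_0,\dots,v_\ell\in\{0,1\}^k$, discarding any left over. Every affine function of these bits has the form $w^\top x$. Define
$$g_0(v)=\sum_{i=1}^k v[i]-1,\qquad g_j(v)=g(v)=v[1]+\sum_{i=2}^k2^{i-2}v[i]\quad(j\ge1).$$
The function $g$ takes each integer value in $[0,2^{k-1}]$ once or twice.

Call an affine function *graded* if it can be written as $F=\sum_{j=0}^\ell\big(\lambda_jg_j(v_j)+e_j(v_j)\big)$, with each $e_j$ affine and
$$\lambda_j\ \ge\ 1+\sum_{i\ge j}\|e_i\|_1+2^k\sum_{i>j}\lambda_i\qquad\text{for all }j. \tag{1}$$
Here $\|e_i\|_1$ is the sum of the absolute coefficients. Let $\mathcal C$ consist of the threshold functions $\mathrm{sign}\,F$ with $F$ graded.

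**Proposition 5.1.** *$\mathcal C$ is learned by a rule with the resources stated in Theorem 4.1.*

*Proof.* Write $x\prec x'$ if the first block in which they differ has index $j\ge1$ and $g(v_j)<g(v_j')$. This is a strict partial order. By (1), every graded $F$ has two properties:

- If $g_0(v_0)\ne0$, then $F(x)$ has the sign of $g_0(v_0)$.
- If $x\prec x'$, then $F(x)<F(x')$.

The rule ignores examples with $g_0(v_0)\neq0$. Among the others, it keeps the minimal positive and the maximal negative examples seen so far. Both sets can be maintained online.

Each kept set is an antichain. Its members have $k$ possible blocks $v_0$. Members that share $v_0,\dots,v_{j-1}$ must share $g(v_j)$, which leaves at most two choices for $v_j$. Hence at most $2^{\ell+1}k$ examples are kept, and they fit in $2^{\ell+1}N^2$ bits.

The readout is a graded $F$ with $yF(x)\ge1$ on every kept example $(x,y)$. Finding one is a linear program of polynomial size, and a large multiple of the target is feasible. By the two properties, $F$ also fits every discarded example. □

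The ties in $g$ are what make $\mathcal C$ large. Each block supplies many possible thresholds, and its ties create new independent directions for the later blocks to use.

**Proposition 5.2.** $\log|\mathcal C|\ge (k-2)^2\ell(\ell-1)/2$.

*Proof.* We construct affine functions $L_0,\dots,L_\ell$. Along with them we construct affinely independent sets $Q_j$ of prefixes $(v_0,\dots,v_{j-1})$, on which $L_0,\dots,L_{j-1}$ vanish, with $|Q_j|=k+(j-1)(k-1)$. Start with $L_0=g_0$, and let $Q_1$ consist of the unit vectors $u_1,\dots,u_k$.

Given $Q_j$, assign a target to each of its prefixes. The first $k-1$ prefixes receive $1,2,\dots,2^{k-2}$. The others receive arbitrary even numbers in $[0,2^{k-1}]$. These are the only free choices, and all other choices are made by a fixed convention. By affine independence, some affine function $a_j$ takes these target values on $Q_j$. Set
$$L_j=g(v_j)-a_j(v_0,\dots,v_{j-1}).$$

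To form $Q_{j+1}$, extend each prefix by one block whose $g$-value is its target. For the designated prefix with target $2^{i-2}$, use both blocks $u_i$ and $u_1+\dots+u_{i-1}$. The $k-1$ differences between these paired blocks are linearly independent. So $Q_{j+1}$ is affinely independent and has $k-1$ more elements than $Q_j$.

For large $R$, the function $F=1+\sum_jR^{\ell+1-j}L_j$ is graded. Indeed, take $\lambda_j=R^{\ell+1-j}$ and place the remaining constants in $e_0$, so that $\|e_j\|_1=O(R^{\ell-j})$ as $R\to\infty$. The sign of $F$ is that of the first nonzero $L_j$, and is positive if all of them vanish.

Suppose two constructions first differ at level $j$, assigning targets $t<t'$ to some prefix. Both targets are even, so an input with this prefix and $g(v_j)=t+1$ receives different labels. Different choices therefore give different functions. Level $j$ has at least $(j-1)(k-1)$ free targets, each with at least $2^{k-2}$ values. Summing over $j$ proves the claim. □

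Theorem 4.1 follows from $k\ge N/(\ell+1)-1$ and $\ell(\ell-1)\ge(\ell+1)^2-3(\ell+1)$.

## 6. Infeasibility Certificate

**Definition 6.1.** A ***double star of order $K\ge2$*** in $\mathcal C$ consists of points $x_{u,v}$ and functions $f_{u,v}\in\mathcal C$, for $u,v\in[K]$, such that
$$f_{u,v}(x_{u',v'})=-1\quad\text{exactly when}\quad u'=u\ \text{ and }\ v'\ne v.$$

This pattern forces the points to be distinct.

**Proposition 6.2.** *A family learned by an $S$-bit rule, $S\ge1$, has no double star of order $K=100S$.*

*Proof.* Suppose it has one. Choose $a_1,\dots,a_K$ and $u$ independently and uniformly from $[K]$, and put $a=a_u$. First present $(x_{i,a_i},+1)$ for all $i$. Then present $(x_{u,v},-1)$ for all $v$ in a uniformly random subset $B$ of $[K]\setminus\{a\}$. This is a stream for $f_{u,a}$. Fix a seed for which the rule succeeds with probability at least $2/3$ on this distribution.

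Let $P$ be the set of $v$ for which the final predictor is positive at $x_{u,v}$. Success implies
$$a\in P\quad\text{and}\quad B\cap P=\emptyset. \tag{2}$$

The $a_i$ are independent, so their mutual informations with the state after the first phase sum to at most $S$ bits. Replace $a$ by an independent uniform element, both in the second phase and in (2). By Pinsker's inequality, this changes the probability of (2) by at most $\sqrt{S/K}=0.1$.

After the replacement, $(a,B)$ is distributed as an independent uniform element and uniform subset of $[K]$, conditioned on the event $a\notin B$. That event has probability $1/2$. Without the conditioning, $P$ is independent of $a$, and for each $u$ it is one of at most $2^S$ sets. Splitting according to whether $|P|\le K/8$ bounds the unconditioned probability of (2) by $1/8+2^{S-K/8}$.

The success probability is thus at most $0.1+2(1/8+2^{S-K/8})<2/3$, a contradiction. □

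*Proof of Theorem 4.4.* Split the non-constant coordinates into blocks $u,v$ of length $\lfloor(N-1)/2\rfloor$, fixing any leftover coordinate. With $d$ denoting Hamming distance, the threshold functions
$$f_{u,v}(u',v')=\mathrm{sign}\big(N\,d(u,u')-d(v,v')+\tfrac12\big)$$
form a double star of order $2^{\lfloor(N-1)/2\rfloor}$. This gives the lower bound.

The upper bound borrows the idea of balancing errors against abstentions (Sayedi et al., 2010; Goldwasser et al., 2020). Put $n=|H^N|$ and $\tau=N/\sqrt n$. The rule keeps an ordered list of examples, and makes permanent *commitments* of labels to points. A threshold function has weight $0$ if it contradicts the list. Otherwise it has weight $(1+\tau)^m$, where $m$ is the number of commitments it contradicts.

Initially, and after each addition to the list, repeat the following for as long as possible. Take the first pair $(x,y)$ such that $x$ is uncommitted and the functions with $f(x)\ne y$ hold at most a fraction $\tau$ of the total weight. Commit $x$ to $y$.

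An arriving example is discarded if it matches a commitment, and is listed otherwise. The predictor uses the listed label if there is one, and otherwise the commitment if there is one. It therefore fits every past example. The commitments can be recomputed from the list, so only the list is stored.

Each commitment multiplies the total weight by at most $1+\tau^2$. Listing an uncommitted point multiplies it by at most $1-\tau$. Suppose $a$ uncommitted and $m$ wrongly committed points are listed. The target then has weight at least $(1+\tau)^m$, so
$$(1+\tau)^m\le 2^{N^2}(1+\tau^2)^n(1-\tau)^a.$$
Hence $a+m\le4N\sqrt n$. Each listed example takes $O(N)$ bits. □

## 7. Finding the Certificate in Every Large Family

Fix a family $\mathcal C$ learned with $S\ge N$ bits, and set
$$\beta=(\ln S/N)^{1/600},\qquad \varepsilon=\beta^2,\qquad\delta=\varepsilon^3,\qquad\theta=\delta^{30},\qquad K=100S.$$
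We may assume $\beta\le1/\ln N$, since otherwise Theorem 4.2 is trivial. Then $\beta$ is smaller than any fixed constant, and
$$\theta\ge N^{-0.3},\qquad\theta^3N=\beta^{-60}\ln S. \tag{3}$$
We repeatedly use that a $d$-dimensional ball of radius $R$ can be covered by $(1+2R/r)^d$ balls of radius $r$.

The proof has three parts. First, a double star appears whenever weights and nearly orthogonal inputs vary robustly in common directions. Second, it follows that learnable weights with about $2^n$ inputs near their decision boundaries lie close to subspaces of dimension about $N-n$. Third, reducing the number of undetermined labels from $2^{n+\Delta}$ to $2^n$ then costs about $(N-n)\Delta$ bits. These costs sum to $N^2/2$.

### 7.1. A Sufficient Condition for a Double Star

Let $X,W$ be finite sets with probability measures $\nu_0,\mu_0$. Let $\xi$ and $\psi$ map them into the unit ball of a Euclidean space, and put $s(x,w)=\langle\xi(x),\psi(w)\rangle$.

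A pair $(\nu,\mu)$ of probability measures has *cost $b$* relative to $(\nu_0,\mu_0)$ if $\nu\le e^{bN}\nu_0$ and $\mu\le e^{bN}\mu_0$. Probabilities under a pair refer to $\nu\times\mu$. Its *value* is $\mathbb Es=\langle\bar\xi,\bar\psi\rangle$, where bars denote means.

**Proposition 7.1.** *Let $c_0>0$ be an absolute constant. Suppose that*

**(A)** *every pair of cost $\delta$ satisfies $\mathrm{tr}(\mathrm{Cov}_\nu\xi\ \mathrm{Cov}_\mu\psi)\ge c_0/N$;*

**(B)** *under $(\nu_0,\mu_0)$, we have $\Pr(|s|\le\theta)\ge e^{-\theta N}$.*

*Then the functions $\mathrm{sign}\,s(\cdot,w)$ contain a double star of order $K$.*

*Proof.* **Step 1: Concentrating a pair.** Call $\nu$ *$\lambda$-pure* if
$$\mathbb E e^{\langle h,\xi-\bar\xi\rangle}\le e^{|h|^2/(4\lambda)}\quad\text{for all }h.$$
Define purity of $\mu$ in the same way. If $\nu$ is $\lambda$-pure and $\nu'\le e^{bN}\nu$, Jensen's inequality shows that their means differ by at most $\sqrt{bN/\lambda}$. For a $\lambda$-pure pair, write $s-\mathbb Es=\langle\xi-\bar\xi,\psi\rangle+\langle\bar\xi,\psi-\bar\psi\rangle$. Chernoff's bound gives
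$$\Pr(|s-\mathbb Es|\ge2t)\le4e^{-\lambda t^2}. \tag{4}$$

We claim the following. *If a pair has $\Pr(s\in I)\ge p$ for an interval $I$, then some $\lambda$-pure pair has densities at most $(4/p)e^\lambda$ relative to it, and has value within $2\sqrt{\ln(8/p)/\lambda}$ of $I$.*

Choose $c$ maximizing $\int e^{-\lambda|\xi-c|^2}d\nu$, and split off the piece $e^{-\lambda|\xi-c|^2}\nu$. Comparison with the center $0$ shows that this piece carries at least a fraction $e^{-\lambda}$ of the mass. Comparison with the centers $c+h/(2\lambda)$ shows that, once normalized, it has mean $c$ and is $\lambda$-pure.

Repeat on the remainder until its mass is at most $p/4$, and do the same for $\mu$. Every normalized piece obeys the density bound. Some pair of pieces has $\Pr(s\in I)\ge p/2$, and (4) proves the claim.

Apply the claim to (B) with $\lambda=\delta N/4$. This gives a pure *base pair* of cost $\delta/2$, whose value is at most $\theta+2\sqrt{8\theta/\delta}$ in absolute value. From now on, costs are relative to the base pair. Then (A) holds up to cost $\delta/2$, and every pair of cost $b\ge\theta$ satisfies
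$$|\mathbb Es|\le\theta+2\sqrt{8\theta/\delta}+4\sqrt{b/\delta}\le11\sqrt{b/\delta}. \tag{5}$$

**Step 2: Moving the value.** We use Grothendieck's inequality with constant $2$ (Krivine, 1979). For any real matrix $(a_{ij})$ and vectors $y_i,z_j$ in a Euclidean unit ball, there are signs $\alpha_i,\gamma_j$ with
$$\sum a_{ij}\alpha_i\gamma_j\ge\tfrac12\sum a_{ij}\langle y_i,z_j\rangle.$$

Take a pair of cost $\delta/2$ and put $\tilde s=\langle\xi-\bar\xi,\psi-\bar\psi\rangle$. By (A), $\mathbb E\tilde s^2\ge c_0/N$. Apply the inequality to the matrix $\nu(x)\mu(w)\tilde s(x,w)$ and the vectors $(\xi-\bar\xi)/2$ and $(\psi-\bar\psi)/2$. This gives signs $\alpha(x),\gamma(w)$ with $\mathbb E\alpha\gamma\tilde s\ge c_0/(8N)$.

Put $\alpha_0=(\alpha-\mathbb E\alpha)/2$ and $\gamma_0=(\gamma-\mathbb E\gamma)/2$. Consider the two pairs
$$\big((1+\alpha_0)\nu,\,(1+\gamma_0)\mu\big)\quad\text{and}\quad\big((1-\alpha_0)\nu,\,(1-\gamma_0)\mu\big).$$
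Their average value is $\mathbb Es+\frac14\mathbb E\alpha\gamma\tilde s$. So one of them raises the value by at least $c_0/(32N)$, while at most doubling the densities. Replacing $\gamma$ by $-\gamma$ lets us lower the value instead.

**Step 3: Reaching either sign.** Put $p_1=4e^{-\theta^3N/64}$. For $\sigma=\pm1$, call a pair *$\sigma$-dominant* if $\Pr(\sigma s\le0)\le p_1$.

We claim that *any pair of cost $b\in[\theta,\delta^6]$ can be reweighted, for either $\sigma$, to a $\sigma$-dominant pair of cost $\sqrt b/(2\delta)$.*

By (5), after $O(N\sqrt{b/\delta})$ applications of Step 2 we have $\sigma\mathbb Es\ge\theta$. The cost stays $O(\sqrt{b/\delta})\le\delta/2$, so every application is valid. Since $|s|\le1$, we then have $\Pr(\sigma s\ge\theta/2)\ge\theta/2$.

Apply Step 1 with $\lambda=\theta N$. By (3), this adds at most $2\theta$ to the cost and leaves $\sigma\mathbb Es\ge\theta/4$. Inequality (4) now gives dominance. The total cost is $O(\sqrt{b/\delta})\le\sqrt b/(2\delta)$, which proves the claim.

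If we then condition each measure on a set of mass at least $1/2$, the cost is still at most $\sqrt b/\delta$. The claim can therefore be used three times in succession, along the costs
$$\delta^{30}\to\delta^{14}\to\delta^6\to\delta^2.$$

**Step 4: Assembling the double star.** Consider a $\sigma$-dominant pair. Suppose that every product of two sets of mass at least $1/2$ contains a configuration of some given kind, with at most $K$ points and $K$ weights. Then there are $K$ such configurations for which $s$ has sign $\sigma$ between every point of one and every weight of another.

To see this, say that $x$ and $w$ *conflict* if $\sigma s(x,w)\le0$. Delete every point and weight that conflicts with more than mass $\sqrt{p_1}$. This removes mass at most $\sqrt{p_1}$ on each side. Now choose configurations one at a time, each time deleting whatever conflicts with the chosen elements. By (3), the total mass deleted on each side is at most $(K^2+1)\sqrt{p_1}\le1/2$. So all $K$ choices can be made.

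Starting from the base pair, choose a $(+1)$-dominant pair. Inside any restriction of it to sets of mass at least $1/2$, choose a $(-1)$-dominant pair. Inside any such restriction of that pair, a third use of Step 3 finds an entry with $s>0$.

The observation with $\sigma=-1$ gives a $K\times K$ block that is positive on the diagonal and negative off it. The observation with $\sigma=+1$ gives $K$ such blocks with all entries between blocks positive. This is a double star. □

### 7.2. Learnable Weights Lie Near Subspaces

For a probability vector $p$ on $H^N$, put $\Sigma_p=\sum_xp(x)xx^\top$. Write $\Sigma|_Q$ for the restriction of a quadratic form to a subspace $Q$.

Let $X\subseteq H^N$ be nonempty, with span $E$ of dimension $r$. Let $\Sigma$ be a matrix $\Sigma_p$, with $p$ supported on $X$, that maximizes $\det(\Sigma_p|_E)$. Kiefer & Wolfowitz (1960) proved that $x^\top\Sigma^{-1}x\le r$ for every $x\in X$, where the inverse is taken on $E$. Define
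$$\xi(x)=\Sigma^{-1/2}x/\sqrt N,\qquad\psi(w)=\sqrt N\,\Sigma^{1/2}w .$$
For $x\in X$ we have $|\xi(x)|\le1$ and $\langle\xi(x),\psi(w)\rangle=w^\top x$. Moreover, for all $h$,
$$\max_{x\in X}|h^\top x|\le|\psi(h)|\le\sqrt N\max_{x\in X}|h^\top x|. \tag{6}$$

Let $q=\lceil\varepsilon N\rceil$, and let $P_T$ denote orthogonal projection onto $T$. Call a nonempty $X'\subseteq X$ *thin* if some $q$-dimensional subspace $T\subseteq E$ satisfies $|P_T\xi(x)|^2\le q/(200N)$ for all $x\in X'$.

**Lemma 7.2.** *In any decreasing chain of nonempty subsets of $H^N$, at most $O(\varepsilon^{-2}\ln N)$ sets are thin in their predecessor.*

*Proof.* Put $\Lambda=6N\ln N/q$ and
$$\Phi(X)=\max_{p,Q}\big[\ln\det(\Sigma_p|_Q)+\Lambda\dim Q\big],$$
where $p$ is supported on $X$ and $Q$ is any subspace. The zero subspace contributes $0$. The function $\Phi$ is monotone under inclusion. Since $\mathrm{tr}\,\Sigma_p=N$, every determinant here is at most $e^N$, and so $0\le\Phi\le(\Lambda+1)N$. It suffices to show that $\Phi(X')\le\Phi(X)-q$ when $X'$ is thin in $X$.

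Let $\Sigma'$ and $Q$ attain $\Phi(X')$, and put $k=\dim Q$. We may take $Q$ spanned by eigenvectors of $\Sigma'$ with positive eigenvalues, so $Q\subseteq E$.

Suppose $k\le r-q/2$. Independent integer vectors have Gram determinant at least $1$. The uniform distribution on a basis in $X$ therefore shows that $\det(\Sigma|_E)\ge r^{-r}$. Hence
$$\Phi(X)-\Phi(X')\ge\Lambda q/2-N\ln N-N\ge q.$$

Suppose instead $k>r-q/2$. Put $B=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $\tilde Q=\Sigma^{1/2}Q$. Then $\mathrm{tr}\,B\le r$ and $\mathrm{tr}(B|_T)\le q/200$, and $j=\dim(\tilde Q\cap T)$ exceeds $q/2$. The determinant of a positive semidefinite block matrix is at most the product of the determinants of its diagonal blocks. Apply this to $\tilde Q\cap T$ and its orthogonal complement in $\tilde Q$, and use the AM–GM inequality on each:
$$\frac{\det(\Sigma'|_Q)}{\det(\Sigma|_Q)}=\det(B|_{\tilde Q})\le\Big(\frac q{200j}\Big)^j\Big(\frac r{k-j}\Big)^{k-j}\le100^{-j}e^{r-k+j}\le\Big(\frac{e^2}{100}\Big)^j\le e^{-q}.$$
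The factor with exponent $k-j$ is read as $1$ when $k=j$. Again $\Phi(X)\ge\Phi(X')+q$. □

Call $x$ *close* to $w$ if $|w^\top x|\le1$.

**Proposition 7.3.** *Let $W_0$ be a finite nonempty set of weight vectors representing members of $\mathcal C$, with $|w^\top x|\le N^N$ on $H^N$. Suppose each has at least $t\ge1$ close points. Then a fraction $\exp(-O(\varepsilon N^2\ln N))$ of $W_0$ lies within distance $1/(4\sqrt N)$ of one affine subspace of dimension at most*
$$N-\log t+O(\varepsilon N\ln N).$$

*Proof.* We maintain $W\subseteq W_0$, $X\subseteq H^N$ and $M>0$ such that every $w\in W$ has at least $M$ close points in $X$. Start with $(W_0,H^N,t)$. At each stage, define $\xi,\psi$ from the current $X$, and let $\rho$ be the diameter of $\psi(W)$. Stop if $\rho\le N$.

Otherwise, form $X^*$ by removing from $X$, one after another, subsets that are thin in $X$ and have size at least $e^{-2\delta N}|X|$, until none remains. At most $e^{2\delta N}$ sets are removed. Put
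$$Y(w)=\{x\in X^*:|w^\top x|\le\theta\rho\}.$$
Now apply the first of the following steps whose condition holds.

**(a)** *A fraction at least $e^{-4q}$ of $W$ has $\psi$-diameter at most $\rho/2$.* Replace $W$ by this subset.

**(b)** *At least half of $W$ has at least $M/2$ close points in $X\setminus X^*$.* By pigeonhole, some removed set $X'$ contains at least $e^{-2\delta N}M/2$ close points for each member of a fraction $e^{-2\delta N}/2$ of $W$. Pass to these weights, to $X'$, and to this smaller value of $M$.

**(c)** *At least a quarter of $W$ has both at least $M/2$ close points in $X^*$ and $|Y(w)|\le e^{-\theta N/2}|X|$.* Among these weights, keep a fraction at least $(\theta/9)^N$ with $\psi$-diameter at most $\theta\rho/2$. Let $w_0$ be one of them. Any point of $X^*$ close to a kept weight satisfies $|w_0^\top x|\le1+\theta\rho/2\le\theta\rho$. Replace $X$ by $Y(w_0)$ and halve $M$.

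**Some step always applies.** Suppose not. Since (b) and (c) fail, at least a quarter of $W$ has $|Y(w)|>e^{-\theta N/2}|X|$. Let $\mu_0$ be uniform on $W$, and let $\nu_0$ be uniform on $X^\circ=\bigcup_{w\in W}Y(w)$.

Fix $w_0\in W$. On $X^\circ$ we have $|w_0^\top x|\le2\rho$. So the vectors
$$\tfrac13\big(\xi(x),\,w_0^\top x/\rho\big)\quad\text{and}\quad\tfrac12\big(\psi(w-w_0)/\rho,\,1\big)$$
lie in the unit ball, and their inner product is $w^\top x/(6\rho)$. Condition (B) holds for these vectors, since $e^{-\theta N/2}/4\ge e^{-\theta N}$.

To check (A), let $(\nu,\mu)$ have cost $\delta$. A subset of $X^\circ$ with $\nu$-mass at least $1/2$ has at least $e^{-\delta N}|X^\circ|/2\ge e^{-2\delta N}|X|$ elements, so it is not thin. By Markov's inequality, $\mathbb E_\nu\xi\xi^\top$ therefore has fewer than $q$ eigenvalues below $1/(400N)$ on $E$. The covariance differs from this matrix by rank one. Hence
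$$\mathrm{Cov}_\nu\xi\succeq P_G/(400N)$$
for some subspace $G$ of codimension at most $q$ in $E$.

Next, $\mathbb E_\mu|P_G(\psi-\bar\psi)|^2\ge\rho^2/128$. Otherwise $|P_G(\psi-\bar\psi)|\le\rho/8$ with probability at least $1/2$. The range of the remaining coordinates is covered by $17^q$ balls of radius $\rho/8$. So some set of $\psi$-diameter at most $\rho/2$ has $\mu_0$-mass at least $e^{-\delta N}17^{-q}/2\ge e^{-4q}$, and (a) would apply.

These two bounds give (A), with $c_0=1/(36\cdot400\cdot128)$. Proposition 7.1 yields a double star of order $K$ in $\mathcal C$, contradicting Proposition 6.2.

**The losses are small.** Step (b) occurs $O(\varepsilon^{-2}\ln N)$ times by Lemma 7.2. Step (c) occurs at most $2/\theta$ times, because it shrinks $X$ by a factor $e^{\theta N/2}$. By (6), each of these steps increases $\rho$ by at most a factor $\sqrt N$. Step (a) halves $\rho$, which starts at $e^{O(N\ln N)}$, so it occurs $O(N\ln N)$ times. At termination, using (3),
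$$\ln\frac{|W_0|}{|W|}=O\Big(qN\ln N+\frac{\delta N\ln N}{\varepsilon^2}+\frac{N\ln N}\theta\Big)=O(\varepsilon N^2\ln N),$$
$$\ln\frac tM=O\Big(\frac{\delta N\ln N}{\varepsilon^2}+\frac1\theta\Big)=O(\varepsilon N\ln N).$$

**The subspace.** For the final $X$, let $F$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $1/(4N^3)$, and put $m=\dim F$. Since $x^\top\Sigma^{-1}x\le N$, every $x\in X$ is within $1/(2N)$ of $F$.

In an $N\times m$ basis matrix of $F$, choose the set $I$ of $m$ rows with the largest absolute determinant. Cramer's rule gives $\|y\|_\infty\le m\|y_I\|_\infty$ for $y\in F$. If $x,x'\in X$ agree on $I$, applying this to $y=P_F(x-x')$ gives $\|x-x'\|_\infty\le(m+1)/N<2$. Thus $x=x'$. It follows that $2^m\ge|X|\ge M$.

Finally, $\rho\le N$ implies $|P_F(w-w')|\le2N^2$ on $W$. Keep a fraction $e^{-O(N\ln N)}$ of $W$ whose projections to $F$ lie in one ball of radius $1/(4\sqrt N)$. These weights lie within that distance of a translate of $F^\perp$, whose dimension is at most $N-\log M$. □

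### 7.3. Counting the Dichotomies

A hyperplane *crosses* a simplex if the simplex has points strictly on both sides of it. We need the standard cutting lemma with explicit dependence on the dimension.

**Lemma 7.4.** *Consider at most $Rt\le2^{N+1}$ hyperplanes, counted with multiplicity, in an affine space of dimension $d\le N$, where $R,t\ge1$. Any bounded set can be covered by $(O(N^4R))^d$ closed simplices, each crossed by at most $t$ of the hyperplanes.*

*Proof.* Enclose the set in a large simplex. Its facets and the given hyperplanes determine $e^{O(N^2)}$ pairs of vertices. Sample $O(N^4R)$ of the given hyperplanes. By a union bound, some sample strictly separates every pair of vertices that is strictly separated by more than $t/N^2$ given hyperplanes.

Cut the large simplex by this sample, and take the bottom-vertex triangulation of each cell (Matoušek, 2002). This triangulation recursively joins one vertex of each face to the triangulations of the facets not containing it. It adds no vertices and has at most one simplex per complete flag of faces. A flag is determined by an ordered list of $d$ hyperplanes and $d$ signs, which gives the stated count.

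No sampled hyperplane strictly separates two vertices of a resulting simplex. A crossing hyperplane must strictly separate one of its at most $N^2$ pairs of vertices. Hence at most $t$ hyperplanes cross it. □

*Proof of Theorem 4.2.* Represent each $f\in\mathcal C$ by a vertex $w_f$ of the polyhedron $\{w:f(x)w^\top x\ge1\text{ on }H^N\}$. A vertex exists because $H^N$ spans $\mathbb R^N$. Cramer's rule and Hadamard's inequality give $1\le|w_f^\top x|\le N^{N/2+1}$.

Put $\Delta=\lceil\beta N\rceil$ and $J=\lfloor N/\Delta\rfloor-1$. We construct families $\mathcal C=\mathcal C_0\supseteq\dots\supseteq\mathcal C_J$ such that the members of $\mathcal C_j$ agree outside a set $U_j$ of size at most $2^{N-j\Delta}$. Start with $U_0=H^N$.

In round $j\ge1$, set $t=2^{N-j\Delta-1}$. For each $f\in\mathcal C_{j-1}$, rescale $w_f$ so that the $t$-th smallest value of $|w_f^\top x|$ on $H^N$ is $1$. Then at least $t$ points are close to $w_f$, and fewer than $t$ have $|w_f^\top x|<1$.

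Apply Proposition 7.3 and keep the resulting subfamily. Its weights lie near an affine subspace $A$ of dimension
$$d\le j\Delta+O(\varepsilon N\ln N).$$
Their projections $a_f$ onto $A$ satisfy $|(w_f-a_f)^\top x|\le1/4$ on $H^N$.

Apply Lemma 7.4 in $A$, with $R=2^{\Delta+2}$, to the hyperplanes $a^\top x=\pm1/2$ for $x\in U_{j-1}$. Omit any $x$ for which $a^\top x$ is constant on $A$. Choose a simplex containing the most $a_f$, and let $\mathcal C_j$ consist of the corresponding functions.

At most $t$ points of $U_{j-1}$ have a hyperplane that crosses this simplex. For every other point, one of
$$a^\top x\ge\tfrac12,\qquad a^\top x\le-\tfrac12,\qquad|a^\top x|\le\tfrac12$$
holds throughout the simplex. In the first two cases, all members of $\mathcal C_j$ agree at $x$. In the third case, $|w_f^\top x|\le3/4$ for every $f\in\mathcal C_j$, and fewer than $t$ points are of this kind. So we can take $|U_j|\le2t$, as required.

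The loss in this round is
$$\log\frac{|\mathcal C_{j-1}|}{|\mathcal C_j|}\le O(\varepsilon N^2\ln N)+d\big(\Delta+O(\ln N)\big)\le j\Delta^2+O(\varepsilon N^2\ln N).$$

At the end $|U_J|\le2^{2\Delta}$, so Cover's bound gives $\log|\mathcal C_J|=O(N\Delta)$. Since $(J+1)\Delta\le N$, $J\le1/\beta$ and $\varepsilon=\beta^2$,
$$\log|\mathcal C|\le\Delta^2\frac{J(J+1)}2+O(J\varepsilon N^2\ln N)+O(N\Delta)\le\frac{N^2}2+O(\beta N^2\ln N).\qquad\square$$

## 8. Discussion and Limitations

Restricting a memory-efficient learner to one pass costs asymptotically a factor of two in cardinal capacity. The remaining half is inexpensive. A fraction $1/2-\eta$ of full capacity takes $O_\eta(N^2)$ bits, the same order as is needed merely to name a member of the family. Beyond that, hidden layers, replay buffers and further computation give no first-order gain until memory is nearly exponential.

The results are asymptotic. We have not optimized the exponent $1/600$, and Theorem 4.2 gives no useful bound at the dimensions studied numerically by Liu et al. The trade-off between memory $\exp(N/\mathrm{polylog}\,N)$ and $2^{N/2}$ remains open. The full-capacity rule of Theorem 4.4 is computationally inefficient and is not a single-neuron rule.

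Our half-capacity rule is not a span rule. Theorem 4.2 covers span rules whose state has finite precision, but we have not determined whether they can attain a positive fraction of full capacity. Finally, cardinal capacity counts functions without regard to how often they arise in applications, and our guarantees concern exact recall in every order. Generalization and particular data distributions are separate questions.

## Impact Statement

This work is theoretical. It may help direct research on memory-efficient learning toward attainable guarantees, and we foresee no specific adverse consequences.
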